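# A direct proof of the asymptotic normality of $M$-estimators under local misspecification

Claude

*Autonomous unpublished manuscript*

SUMMARY

Pandhare and Ramanathan (2018) based a focused information criterion on the limit distribution of $M$-estimators for stationary, strongly mixing processes under local misspecification. We obtain this distribution from a single characteristic function calculation, in which every factor of the likelihood ratio is capped at a constant. The proof needs no expansion of the log-likelihood ratio, no central limit theorem, none of Le Cam's lemmas and no weak convergence of empirical processes. The theorem is false as printed: it omits lagged covariances, and it needs some control of the oscillation of the estimating function. We give a counterexample for each defect and prove the corrected theorem at the original mixing rate. The printed formula is recovered exactly when the omitted covariances sum to zero.

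## 1. INTRODUCTION

The focused information criterion of Claeskens and Hjort (2003) ranks models by the limiting risk of an estimator when the true parameter is $\theta_n=\theta_0+n^{-1/2}\delta$. Extending the criterion to new estimators therefore requires their limit distribution under $\theta_n$. For a root $\hat\theta$ of $\sum_{t=1}^n\psi(X_t,\theta)=0$ computed from strongly mixing data, the main result of Pandhare and Ramanathan (2018, Theorem 2), hereafter PR, asserts that

$$
n^{1/2}(\hat\theta-\theta_0)\to N_k(-D\Gamma\delta,\;D\Sigma D^{\mathrm T})\quad\text{in distribution under }\theta_n. \tag{1}
$$

Here $D$ is the inverse Jacobian of the mean of $\psi$ and $\Sigma$ is the variance of $\psi$. The matrix $\Gamma$, which PR call $E$, is the covariance of $\psi$ with the conditional score.

PR argue through empirical processes, Hadamard differentiability and Le Cam's theory. The shortest established route that we know of avoids the first two, and has five steps:

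1. Linearize the estimator (Huber, 1967).
2. Approximate the linear term by a martingale (Gordin, 1969).
3. Expand the log-likelihood ratio (Roussas, 1972; Swensen, 1985; Hallin et al., 2015).
4. Apply a martingale central limit theorem jointly to the estimator and the score.
5. Change measure by Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6).

A likelihood expansion followed by the third lemma is still the method in recent work on mixing data, such as Sueishi (2026).

We prove the first two steps in short form and replace the last three by one calculation. Capping the factors of the likelihood ratio, and discarding an unlikely event, gives a measure that lies below the law under $\theta_n$ and whose density is bounded in $L^2$. One Taylor expansion gives the Fourier transform of the martingale under this measure. Its value at frequency zero shows that no mass is lost in the limit, and its value at frequency one gives the limit law.

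Several ingredients are borrowed. Lemma 1 is a dyadic version of Huber's (1967) covering argument. Dividing by a product of conditional characteristic functions is a classical way to prove martingale limit theorems, and stopping a sum of conditional Hellinger distances is a classical way to prove contiguity (Jacod and Shiryaev, 2003, Chapters VIII and V). Second moments of truncated likelihood ratios are standard in minimax testing (Ingster and Suslina, 2003). For independent mixture alternatives, Guha Niyogi and Dhar (2026, Appendix A.1.6) obtain contiguity from a second moment without a likelihood expansion. Our contribution is to combine these devices so that one calculation yields the normality, the bias and the change of measure.

The statement proved, Theorem 2, differs from (1) in two respects, both forced by the examples in Section 4. First, $\Sigma$ and $\Gamma$ are replaced by their long-run versions, as one expects from the theory of moment estimators (Hansen, 1982). Secondly, continuity of $\psi$ is replaced by an oscillation condition of Huber's type. Subsection 2·2 explains how we read the other assumptions of PR.

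## 2. PRELIMINARIES

### 2·1. *Notation and assumptions*

Let $\theta_0$ be an interior point of $\Theta\subseteq\mathbb R^k$. Under $P=P_{\theta_0}$ the process $\{X_t\}$ is strictly stationary, so we may index it by $\mathbb Z$. Expectations, norms $\|\cdot\|_p$ and limits in probability refer to $P$ unless stated otherwise. The letter $C$ denotes a constant that may change from line to line.

Fix $d\ge0$ and put $W_t=(X_{t-d},\dots,X_t)$. The data are $W_0,\dots,W_n$. The theorem of PR has $d=0$, while their autoregressive applications need $d>0$. Let

$$
\mathscr F_t=\sigma(W_0,\dots,W_t),\qquad \mathscr G_t=\sigma(X_j:j\le t),\qquad E_t=E(\,\cdot\mid\mathscr F_t),
$$

with $\mathscr F_{-1}$ trivial. For a measurable estimating function $\psi$ with values in $\mathbb R^k$, write

$$
\psi_t(\theta)=\psi(W_t,\theta),\quad \psi_t=\psi_t(\theta_0),\quad \phi(\theta)=E\psi_0(\theta),\quad \Psi_n(\theta)=n^{-1}\sum_{t=1}^n\psi_t(\theta).
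$$

An $M$-estimator is a consistent, possibly approximate, root: a statistic with $\hat\theta\to\theta_0$ in probability and $\Psi_n(\hat\theta)=o_P(n^{-1/2})$.

Let $Q_n$ be the law of the data under $\theta_n$. Suppressing $n$, denote the ratios of the initial and transition densities by

$$
\ell_0=\frac{f_{\theta_n}(W_0)}{f_{\theta_0}(W_0)},\qquad \ell_t=\frac{f_{\theta_n}(X_t\mid\mathscr F_{t-1})}{f_{\theta_0}(X_t\mid\mathscr F_{t-1})}\quad(1\le t\le n),
$$

and put $\xi_t=\ell_t^{1/2}-1$. Unmarked sums, products and maxima run over $0\le t\le n$. Whether or not the supports depend on $\theta$,

$$
E_{t-1}\ell_t\le1,\qquad Q_n(B)\ge E\Big(1_B\prod\ell_t\Big)\quad(B\in\mathscr F_n). \tag{2}
$$

*Assumption* 1 (*B1*). The strong mixing coefficients $\alpha_j=\alpha\{\mathscr G_0,\sigma(X_t:t\ge j)\}$ satisfy $\sum_{j\ge1}j^2\alpha_j^{1-2/b}<\infty$ for some $b>2$.

*Assumption* 2 (*B2*). Either $\psi_0\in L^b$, or $\psi_0\in L^2$ and $E(\psi_1\mid\mathscr G_0)=0$.

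*Assumption* 3 (*B3*). The function $\phi$ vanishes at $\theta_0$ and has an invertible derivative there, with inverse $D$.

*Assumption* 4 (*B4*). There is a score $S_t=S(X_t,X_{t-1},\dots)\in L^2$ such that, for every $\delta$ and with $s_t=\delta^{\mathrm T}S_t$,

$$
\sum E\big(\xi_t-\tfrac12n^{-1/2}s_t\big)^2+\sum(1-E\ell_t)\to0 .
$$

*Assumption* 5 (*B5*). The oscillations $\omega_t(\tau,r)=\sup_{|\theta-\tau|\le r}|\psi_t(\theta)-\psi_t(\tau)|$ are measurable. For some $R,C_0>0$, we have $\omega_0(\theta_0,R)\in L^b$, and $E\omega_0(\tau,r)\le C_0r$ whenever $|\tau-\theta_0|+r\le R$.

### 2·2. *Discussion of assumptions*

Stationarity and B1 are A1 and A4 of PR, read with the usual strong mixing coefficient, as their text intends. Their displayed definition has $\sigma(X_0)$ in place of $\mathscr G_0$, which Remark 3 shows to be insufficient. Their conditions A2 and A3 on the size of $X_0$ are not needed, and B3 is weaker than their A5.

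PR begin with $\psi_0\in L^2$, but their proof rests on their Theorem A1, which assumes a bounded influence curve. Assumption B2 is weaker than boundedness. At polynomial mixing rates, square integrability alone does not ensure a normal limit (Doukhan et al., 1994).

Assumption B4 writes out, for the whole likelihood, the differentiability in quadratic mean that PR take their A6 to express. Their display mentions only the factor $t=n$. For a Markov process of order at most $d+1$, the terms $1\le t\le n$ of our first sum add up exactly to the mean square in A6. The terms with $t=0$ tend to zero as soon as $\ell_0\to1$ in probability. The second sum is the condition on singular parts contained in the usual definition of differentiability in quadratic mean, and it vanishes when the supports are fixed.

Assumption B5 is additional, and is modelled on condition (N-3) of Huber (1967). It holds if $\psi$ is locally Lipschitz in $\theta$ with a constant in $L^b$. It also permits jumps, such as the sign of an autoregressive residual with bounded conditional density, which occurs in Laplace scores. It is used only in Lemma 1.

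### 2·3. *Two standard facts*

If $V$ is centred and $\mathscr H$-measurable, then $\|E(V\mid\mathscr G)\|_2\le C\alpha(\mathscr G,\mathscr H)^{1/2-1/b}\|V\|_b$ (McLeish, 1975, Lemma 2.1). By B1 and the Cauchy–Schwarz inequality, $\sum_{j\ge1}\alpha_j^{1/2-1/b}<\infty$. Hence every centred $g_t=g(W_t)\in L^b$ satisfies

$$
\sum_{j\ge0}\|E(g_j\mid\mathscr G_0)\|_2\le C\|g_0\|_b,\qquad \Big\|\sum_{t=1}^ng_t\Big\|_2^2\le Cn\|g_0\|_b^2. \tag{3}
$$

The second bound follows from the first on expanding the square.

By a stationary sequence we mean one of the form $V_t=V\{(X_{t+j})_{j\in\mathbb Z}\}$. If $V_0\in L^p$ with $p=1$ or $2$, then

$$
\|E_{t-1}V_t-E(V_t\mid\mathscr G_{t-1})\|_p\to0,\qquad n^{-1}\sum E_{t-1}V_t\to EV_0\ \text{ in }L^1. \tag{4}
$$

After shifting time $t$ to $0$, the first statement is the martingale convergence theorem. The second then follows from the ergodic theorem, since strong mixing implies ergodicity.

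## 3. ASYMPTOTIC THEORY

LEMMA 1. *Under B1–B3 and B5, every $M$-estimator satisfies*

$$
n^{1/2}(\hat\theta-\theta_0)=-n^{-1/2}D\sum_{t=1}^n\psi_t+o_P(1). \tag{5}
$$

*Proof.* Take $\theta_0=0$. Write $\nu_ng=n^{-1}\sum_{t=1}^n(g_t-Eg_t)$ and $\Delta_n(\theta)=\Psi_n(\theta)-\Psi_n(0)-\phi(\theta)$. For $r\le R/2$, put $\kappa(r)=\|\omega_0(0,2r)\|_b$. By B5 and dominated convergence, $\kappa$ is bounded and $\kappa(r)\to0$ as $r\to0$.

Fix $0<\epsilon<1$. The ball $|\theta|\le r$ is covered by $N$ balls of radius $\epsilon r$ with centres in it, where $N$ does not depend on $r$. On the small ball with centre $\tau$,

$$
|\Delta_n(\theta)|\le|\nu_n\{\psi(\tau)-\psi(0)\}|+|\nu_n\omega(\tau,\epsilon r)|+2C_0\epsilon r .
$$

Both arguments of $\nu_n$ are dominated by $2\omega(0,2r)$. By (3) and Chebyshev's inequality,

$$
\sup_{|\theta|\le r}|\Delta_n(\theta)|\le2(1+C_0)\epsilon r
$$

outside an event of probability at most $CN\kappa(r)^2/(n\epsilon^2r^2)$.

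Apply this to all radii $r_j=2^jn^{-1/2}\le R/2$ with $j\ge0$. The exceptional probabilities add up to at most $CN\epsilon^{-2}\sum_j4^{-j}\kappa(r_j)^2$, which tends to zero by dominated convergence. Thus, with probability tending to one,

$$
|\Delta_n(\theta)|\le2(1+C_0)\epsilon\,(2|\theta|+n^{-1/2})\quad\text{for all }|\theta|\le R/4 .
$$

Since $\epsilon$ is arbitrary, the definition of $\hat\theta$ and B3 give $\hat\theta+D\Psi_n(0)=o_P(|\hat\theta|+n^{-1/2})$. In either case of B2, $\Psi_n(0)=O_P(n^{-1/2})$, by (3) or by orthogonality. Hence $\hat\theta=O_P(n^{-1/2})$, and (5) follows. □

The next result takes the place of the likelihood expansion, the central limit theorem and Le Cam's lemmas.

THEOREM 1. *Assume B1 and B4. For $t\ge0$, let $m_t\in L^2$ be real and $\mathscr F_t$-measurable with $E_{t-1}m_t=0$. Suppose that $\|m_t-m_t^*\|_2\to0$ for a stationary sequence $m_t^*$, and put*

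$$
M_n=n^{-1/2}\sum m_t,\qquad\gamma=E(m_0^*s_0),\qquad\sigma^2=\|m_0^*\|_2^2 .
$$

*Then every statistic $T_n=M_n+o_P(1)$ converges in distribution under $Q_n$ to $N(\gamma,\sigma^2)$.*

*Proof.* *Step 1: one factor.* Put $y_t=n^{-1/2}m_t$, $\eta_t=(\xi_t,y_t)$ and $U_t=(s_t/2,m_t^*)$. The hypotheses give $\sum E|\eta_t-n^{-1/2}U_t|^2\to0$. Let $\rho(x)=\min(|x|^2,|x|^3)$. For every quadratic form $q$,

$$
\sum E_{t-1}q(\eta_t)\to Eq(U_0)\ \text{ in }L^1,\qquad\sum E\rho(\eta_t)\to0. \tag{6}
$$

For the first limit, the Cauchy–Schwarz inequality lets us replace $q(\eta_t)$ by $q(U_t)/n$, and (4) applies. For the second, use $\rho(x+x')\le8\rho(x)+4|x'|^2$ and note that $nE\rho(n^{-1/2}U_0)\to0$ by dominated convergence.

For $\lambda\in\{0,1\}$, define

$$
z_t=\min(\ell_t,4)\,e^{i\lambda y_t},\qquad a_t=E_{t-1}z_t-1 .
$$

Since $\ell_t=(1+\xi_t)^2$, there is an absolute constant $C$ with

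$$
\big|z_t-\ell_t-\lambda(iy_t+2i\xi_ty_t-\tfrac12y_t^2)\big|\le C\rho(\eta_t). \tag{7}
$$

Indeed, if $|\eta_t|\le1$ the cap is inactive and this is Taylor's formula, while if $|\eta_t|>1$ every term on the left is $O(|\eta_t|^2)$.

Take conditional expectations in (7). We have $E_{t-1}y_t=0$, and $\sum(1-E_{t-1}\ell_t)\to0$ in $L^1$ by (2) and B4. Thus (6) gives

$$
\sum a_t\to\lambda c\ \text{ in probability},\qquad c=i\gamma-\sigma^2/2. \tag{8}
$$

Let $v_t=1-E_{t-1}\ell_t+C_1E_{t-1}|\eta_t|^2$, which does not depend on $\lambda$. For a large enough absolute constant $C_1$,

$$
|a_t|\le v_t,\qquad E_{t-1}|z_t|^2\le1+v_t. \tag{9}
$$

The first bound comes from (7). For the second, $\big||z_t|-1\big|\le3|\xi_t|$, so that $|z_t|^2\le2\ell_t-1+9\xi_t^2$. By (6), $\sum v_t\to C_1E|U_0|^2$ in probability. Also $\max v_t\to0$ in probability, because $|x|^2\le\epsilon^2+\rho(x)/\epsilon$ for $0<\epsilon<1$.

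*Step 2: the product.* Fix $K>C_1E|U_0|^2$. Call $t$ *good* if $v_t\le1/2$ and $v_0+\dots+v_t\le K$. This event belongs to $\mathscr F_{t-1}$, and the sum of $v_t$ over good times never exceeds $K$. The event $G_n$ that all of $0,\dots,n$ are good has probability tending to one. Put

$$
Z=\prod_{t\text{ good}}z_t,\qquad A=\prod_{t\text{ good}}(1+a_t).
$$

Conditioning successively on $\mathscr F_{n-1},\dots,\mathscr F_{-1}$ gives

$$
E(Z/A)=1,\qquad E\Big\{|Z|^2\prod_{t\text{ good}}(1+v_t)^{-1}\Big\}\le1 .
$$

Hence $E|Z|^2\le e^K$. By (9), $|A|\ge e^{-2K}$, and on $G_n$ we have $A=\exp\{\sum a_t+O(K\max v_t)\}$. So $A\to e^{\lambda c}$ in probability by (8). Bounded convergence now yields

$$
\big|E(1_{G_n}Z)-e^{\lambda c}\big|=\big|E\{Z(1_{G_n}-e^{\lambda c}/A)\}\big|\le e^{K/2}\,\big\|1_{G_n}-e^{\lambda c}/A\big\|_2\to0 .
$$

*Step 3: the change of measure.* Let $L_n=1_{G_n}\prod\min(\ell_t,4)$, so that $1_{G_n}Z=L_ne^{i\lambda M_n}$. Step 2, with $\lambda=0$ and $\lambda=1$, shows that

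$$
EL_n^2\le e^K,\qquad EL_n\to1,\qquad E(L_ne^{iM_n})\to e^c .
$$

By (2), $dQ_n-L_n\,dP$ is a nonnegative measure on $\mathscr F_n$, and its mass is $1-EL_n$. Therefore

$$
\big|E_{Q_n}e^{iT_n}-E(L_ne^{iM_n})\big|\le(1-EL_n)+e^{K/2}\|e^{iT_n}-e^{iM_n}\|_2\to0 .
$$

Applying this to $um_t$ and $uT_n$ for real $u$ gives $E_{Q_n}e^{iuT_n}\to\exp(iu\gamma-u^2\sigma^2/2)$. Lévy's continuity theorem finishes the proof. □

We now come to the main theorem. The matrices in (1) are $\Sigma=E(\psi_0\psi_0^{\mathrm T})$ and $\Gamma=E(\psi_0S_0^{\mathrm T})$. Their long-run versions are

$$
\Sigma_*=\sum_{j\in\mathbb Z}E(\psi_j\psi_0^{\mathrm T}),\qquad\Gamma_*=\sum_{j\ge0}E(\psi_jS_0^{\mathrm T}).
$$

In the first case of B2, both series converge absolutely by (3). In the second case, only the terms with $j=0$ remain.

THEOREM 2. *Under B1–B5, every $M$-estimator satisfies*

$$
n^{1/2}(\hat\theta-\theta_0)\to N_k(-D\Gamma_*\delta,\;D\Sigma_*D^{\mathrm T})\quad\text{in distribution under }Q_n. \tag{10}
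$$

*Under B1–B4 alone, (10) holds for every estimator satisfying (5).*

*Proof.* By Lemma 1, it suffices to prove the second assertion. Fix $u\in\mathbb R^k$ and put $Y_t=-u^{\mathrm T}D\psi_t$. Following Gordin (1969), define

$$
h_t^*=\sum_{j\ge1}E(Y_{t+j}\mid\mathscr G_t),\qquad m_t^*=Y_t+h_t^*-h_{t-1}^* .
$$

The series converges in $L^2$ by (3), or vanishes, and $E(m_t^*\mid\mathscr G_{t-1})=0$. To obtain functions of the data, set $h_t=E_th_t^*$ and $m_t=Y_t+h_t-h_{t-1}$. Then $E_{t-1}m_t=E_{t-1}m_t^*=0$, and $\|m_t-m_t^*\|_2\to0$ by (4) with $V_t=h_{t-1}^*$. The $h_t$ telescope and are bounded in $L^2$, so (5) gives

$$
n^{1/2}u^{\mathrm T}(\hat\theta-\theta_0)=M_n+o_P(1).
$$

Theorem 1 applies, and it remains to identify $\sigma^2$ and $\gamma$. The $m_t^*$ are orthogonal and the $h_t^*$ telescope, so

$$
\sigma^2=\lim_{n\to\infty}n^{-1}E\Big(\sum_{t=1}^nY_t\Big)^2=u^{\mathrm T}D\Sigma_*D^{\mathrm T}u .
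$$

Next, the identity $2\xi_t=\ell_t-1-\xi_t^2$ and B4 give $\sum\|E_{t-1}\xi_t\|_1=O(1)$. Assumption B4 also gives $\sum\|\xi_t-\frac12n^{-1/2}s_t\|_1=o(n^{1/2})$. Hence $n^{-1}\sum\|E_{t-1}s_t\|_1\to0$, which by (4) means that $E(s_0\mid\mathscr G_{-1})=0$. Consequently

$$
\gamma=E\{(Y_0+h_0^*)s_0\}=\sum_{j\ge0}E(Y_js_0)=-u^{\mathrm T}D\Gamma_*\delta .
$$

Since $u$ is arbitrary, (10) follows. □

COROLLARY 1. *Under B1–B5, the printed limit (1) holds for every $\delta$ if and only if $\Sigma_*=\Sigma$ and $\Gamma_*=\Gamma$. In particular, it holds whenever $E(\psi_1\mid\mathscr G_0)=0$.*

*Proof.* Compare (1) with (10), using the invertibility of $D$. If $E(\psi_1\mid\mathscr G_0)=0$, all lagged terms vanish. □

*Remark* 1. The last condition covers the three special cases treated by PR: conditional likelihood, conditional least squares with a correctly specified conditional mean, and moment estimation from independent data. If $\psi_t=S_t$ and the information identity $d\phi(\theta_0)=-J$ holds with $J=E(S_0S_0^{\mathrm T})$, the limit is $N_k(\delta,J^{-1})$.

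*Remark* 2. Mixing enters only through ergodicity and (3). For independent observations (3) holds with $b=2$, so second moments suffice in B2 and B5.

## 4. COUNTEREXAMPLES TO THE PRINTED STATEMENT

Both examples have $d=0$, $k=1$, $\theta_0=0$ and observations in $[-1,1]$. In both, $\psi$ is bounded, jointly continuous and Fisher consistent, the score depends on $X_t$ alone, and A1–A6 of PR hold as printed.

### 4·1. *The lagged covariances*

Let $p(x)=(3x^2-1)/2$, which has mean $0$ and variance $1/5$ under the uniform law. For $|\theta|<1/2$, consider the stationary Markov chain with transition density

$$
f_\theta(y\mid x)=\tfrac12\{1+p(x)y\}\{1+\theta p(y)\}.
$$

Since $E_\theta\{p(X_1)\mid X_0\}=\theta/5$, the two-step density is $\frac12(1+\theta y/5)\{1+\theta p(y)\}$ from every starting point. This is therefore the stationary density, and $\alpha_j=0$ for $j\ge2$. The score at zero is $S_t=p(X_t)$. Take

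$$
\psi(x,\theta)=x+p(x)-\mu(\theta),\qquad\mu(\theta)=E_\theta\{X_0+p(X_0)\}=\frac{4\theta}{15}+\frac{2\theta^2}{75}.
$$

Assumptions B1–B5 hold. With probability tending to one there is a unique root, and it is consistent. Under $P$ the marginal law is uniform and $E(\psi_1\mid\mathscr G_0)=p(X_0)/3$. Hence

$$
D=-\frac{15}4,\qquad\Sigma=\frac8{15},\qquad\Sigma_*=\frac23,\qquad\Gamma=\frac15,\qquad\Gamma_*=\frac4{15}.
$$

The limit is $N(\delta,75/8)$, whereas (1) gives $N(3\delta/4,15/2)$. Both the printed mean and the printed variance are wrong.

*Remark* 3. Toss a fair coin once to choose between this chain at $\theta=0$ and an independent uniform sequence. In the resulting stationary process, $X_0$ is independent of $(X_2,X_3,\dots)$. Yet $n^{-1/2}\sum_{t=1}^n\psi_t$ converges to an equal mixture of $N(0,2/3)$ and $N(0,8/15)$. Thus $\mathscr G_0$ cannot be replaced by $\sigma(X_0)$ in B1.

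### 4·2. *The oscillation condition*

Let the observations be independent with density $(1+3\theta x)/2$, where $|\theta|<1/3$. Put $\psi(x,0)=x$ and, for $\theta\ne0$,

$$
\psi(x,\theta)=x-\theta+2\theta\Big\{\cos(wx)-\frac{\sin w}{w}\Big\},\qquad w=\exp(\theta^{-4}).
$$

The expression in braces has mean zero under every member of the model. So $\phi(\theta)=-\theta$, and B1–B4 hold. By Chebyshev's inequality, $\Psi_n(n^{-1/4})=-n^{-1/4}+O_P(n^{-1/2})$, which is negative with probability tending to one.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le j\le9^n$ such that $je^nX_t$ lies within $2\pi/9$ of $2\pi\mathbb Z$ for every $1\le t\le n$. All the cosines at $w=je^n$ then exceed $3/4$. The corresponding parameter $\theta'=(n+\log j)^{-1/4}$ lies in $I_n=[(4n)^{-1/4},n^{-1/4}]$, and

$$
\Psi_n(\theta')\ge n^{-1}\sum_{t=1}^nX_t+\theta'\big(\tfrac12-2e^{-n}\big).
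$$

This is positive with probability tending to one, and $\Psi_n$ then has a root in $I_n$ by continuity. The largest such root is consistent, but $n^{1/2}\hat\theta\to\infty$ in probability. Hence continuity of $\psi$ cannot replace B5, even for independent data and $\delta=0$.

## 5. CONCLUSIONS

Beyond elementary measure theory, the proof of Theorem 2 uses one mixing inequality, the ergodic theorem, martingale convergence and Lévy's continuity theorem. The economy comes from approximating the likelihood ratio from below. Once the mass of the approximation tends to one, the capped factors, the discarded event and any singular part of $Q_n$ are all negligible under $Q_n$, without separate estimates.

The argument does not produce the quadratic expansion of the log-likelihood ratio, which efficiency bounds require. The focused information criterion needs only the limit law (10). Outside the cases in Corollary 1, its bias and variance terms should be computed from $\Gamma_*$ and $\Sigma_*$.
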